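# An Elementary Proof of Dreves' Uniqueness Theorem for Quasi-variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Dreves proved that unique solvability propagates along a family of quasi-variational inequalities QVI($t$), $t\in[0,1]$, with convex constraints, provided that the feasible points form a bounded set, LICQ holds, and the generalized Jacobian of the Fischer–Burmeister system is nonsingular at all KKT points. His proof continues solution paths forwards and backwards by Clarke's implicit function theorem. For data whose derivatives are jointly continuous in all arguments, we give a proof that uses neither paths nor any theorem of nonsmooth analysis. One observation on signs, together with Banach's fixed point theorem, yields both local existence and local uniqueness. The number of solutions is then independent of $t$. We also show that smoothness for each fixed $t$ is not enough, and we give a short separate argument for systems that are only Lipschitz, jointly in the variables and the parameter.

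**Keywords** Quasi-variational inequalities · Uniqueness · KKT conditions · Complementarity

**Mathematics Subject Classification (2010)** 47J20 · 49J40 · 90C33

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$, and let $K(x)\subseteq\mathbb R^n$ be a closed convex set for each $x$. The associated quasi-variational inequality (QVI) asks for a point $x\in K(x)$ with

$$\langle F(x),y-x\rangle\ge 0\qquad\forall y\in K(x). \tag{1}$$

Such problems originate in impulse control [1], and uniqueness theorems for them are still few, see [8]. The classical ones [11, 12] need $F$ to be strongly monotone and Lipschitz, and the projection onto $K(x)$ to be a contraction with respect to $x$.

Dreves [3, Theorem 2] avoids these requirements by embedding (1) in a family QVI($t$). Under smoothness, convexity, LICQ, boundedness and a nonsingularity condition, he shows that if QVI(0) has a unique solution, then so does every QVI($t$). The proof builds a maximal solution path with Clarke's implicit function theorem [2, Section 7.1], extends it to $t=1$, and traces a hypothetical second solution back to $t=0$. We know of no other published proof. A covering argument would shorten the path following, but it would leave the nonsmooth implicit function theorem in place.

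Here we remove both ingredients. If two pairs $(\lambda,h)$ and $(\lambda',h')$ of real numbers satisfy the complementarity condition $0\le\lambda\perp h\le0$, then $\lambda-\lambda'$ and $h-h'$ cannot have opposite signs. Hence some combination $(1-\alpha)h-\alpha\lambda$ with $\alpha\in[0,1]$ takes the same value at both pairs. Two nearby KKT points therefore have the same image under a *smooth* injective map, and so they coincide. The same observation, applied to one constraint at a time, produces a KKT point. It then remains to count.

The ingredients have a history, and our contribution is the proof assembled from them.

- Local existence and uniqueness results like Lemma 2 are known from Robinson's theory of strong regularity [14]; see Outrata [13] for parametric QVIs.
- The sign argument is a form of the Fiedler–Pták characterization of P-matrices [5]. The induction is modelled on Murty's principal pivoting method [10], which Habetler and Kostreva [6] extended to nonlinear problems.
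- Lemma 1 is a comparison of regularity conditions of the kind studied by Izmailov and Kurennoy [7], and we do not claim it as new.
- The final count is the familiar one for the preimages of a regular value [9, §1].

None of these results is used in the proofs.

We write $J$ for Jacobians and $\nabla$ for their transposes, with a subscript for the variable. Norms are Euclidean or spectral.

Section 2 contains the complete proof for smooth data. Section 3 examines the smoothness assumption and treats Lipschitz data, and Section 4 concludes.

## 2 Uniqueness for QVIs by a Counting Approach

Let $F:\mathbb R^n\times[0,1]\to\mathbb R^n$ and $g:\mathbb R^n\times\mathbb R^n\times[0,1]\to\mathbb R^m$ be given, and put

$$K(x,t):=\{y\in\mathbb R^n\mid g(y,x,t)\le0\}.$$

By QVI($t$) we mean problem (1) with the data $F(\cdot,t)$ and $K(\cdot,t)$. We abbreviate

$$z:=(x,\lambda),\qquad h(x,t):=g(x,x,t),\qquad L(z,t):=F(x,t)+\nabla_yg(x,x,t)\lambda .$$

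**Assumption 1**

(a) *The maps $F$, $g$ and $\nabla_yg$ and their first partial derivatives with respect to $x$ and $y$ exist and are continuous in $(y,x,t)$.*

(b) *Each $g_i(\cdot,x,t)$ is convex and continuously differentiable.*

(c) *LICQ holds: whenever $h(x,t)\le0$, the gradients $\nabla_yg_i(x,x,t)$ with $h_i(x,t)=0$ are linearly independent.*

This is the setting of [3] with two points made explicit. The derivatives are continuous jointly in all arguments. They also include $\nabla_xg$, which is not listed in [3, Assumption 1] but is used there to compute the generalized Jacobian. We return to both points in Section 3. No differentiability in $t$ is assumed.

A point $x$ solves QVI($t$) exactly when it minimizes the linear function $\langle F(x,t),\cdot\rangle$ over $K(x,t)$. By (b), (c) and the KKT theorem (see [4, Theorem 1]), this holds if and only if there is a multiplier $\lambda$ with

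$$L(z,t)=0,\qquad 0\le\lambda\perp h(x,t)\le0, \tag{2}$$

and by (c) the multiplier is unique. Thus the solutions of QVI($t$) correspond one-to-one to the elements of the set $S(t)$ of *KKT points*, that is, of solutions $z$ of (2).

With the Fischer–Burmeister function $\phi(a,b):=\sqrt{a^2+b^2}-a-b$, the set $S(t)$ is the zero set of

$$\Psi(z,t):=\begin{pmatrix}L(z,t)\\ \big(\phi(\lambda_i,-h_i(x,t))\big)_{i=1}^m\end{pmatrix}.$$

The generalized Jacobian $\partial_z\Psi(z,t)$ is the convex hull of all limits of $J_z\Psi(z^k,t)$, where $z^k\to z$ through points at which $\Psi(\cdot,t)$ is differentiable. We need nothing about it beyond this definition.

For the next two lemmas, suppose that Assumption 1(a) holds. Fix $\bar t\in[0,1]$ and $\bar z=(\bar x,\bar\lambda)\in S(\bar t)$ such that all matrices in $\partial_z\Psi(\bar z,\bar t)$ are nonsingular. Define

$$D:=\{i\mid\bar\lambda_i=h_i(\bar x,\bar t)=0\},$$

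$$A:=\{\alpha\in[0,1]^m\mid \alpha_i=0\text{ if }\bar\lambda_i>0,\ \ \alpha_i=1\text{ if }h_i(\bar x,\bar t)<0\}.$$

So $A$ is a cube whose free coordinates are indexed by $D$. For $\alpha\in A$ put

$$H_\alpha(z,t):=\begin{pmatrix}L(z,t)\\ \big((1-\alpha_i)h_i(x,t)-\alpha_i\lambda_i\big)_{i=1}^m\end{pmatrix},\qquad M_\alpha:=J_zH_\alpha(\bar z,\bar t).$$

Each $H_\alpha$ is continuously differentiable in $z$ and vanishes at $(\bar z,\bar t)$.

**Lemma 1** *The matrix $M_\alpha$ is nonsingular for every $\alpha\in A$.*

*Proof* Since $M_\alpha$ is affine in $\alpha$, it suffices to show that $M_\alpha\in\partial_z\Psi(\bar z,\bar t)$ for each vertex $\alpha$ of $A$. Suppose that $u\in\mathbb R^n$ satisfies

$$\nabla_xh_i(\bar x,\bar t)^\top u=-\alpha_i\qquad\forall i\in D. \tag{3}$$

Let $x=\bar x+\varepsilon u$ and $\lambda_i=\bar\lambda_i+\varepsilon(1-\alpha_i)$ with $\varepsilon\downarrow0$. Then every pair $(\lambda_i,-h_i(x,\bar t))$ is eventually nonzero, and its direction tends to the unit vector $(1-\alpha_i,\alpha_i)$. The gradient of $\phi$ at this pair tends to $(-\alpha_i,\alpha_i-1)$. Hence $J_z\Psi(z,\bar t)\to M_\alpha$, as required.

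It remains to solve (3). For the vertex with $\alpha_i=0$ on $D$ we can take $u=0$, so its matrix is nonsingular. That matrix contains the rows $(\nabla_xh_i(\bar x,\bar t)^\top,0)$, $i\in D$. These rows are therefore linearly independent, and (3) is solvable for every vertex. □

**Lemma 2** *For every sufficiently small closed ball $B$ centred at $\bar z$, there is a neighbourhood $T$ of $\bar t$ in $[0,1]$ such that $B$ contains exactly one point of $S(t)$ for each $t\in T$.*

*Proof* By Lemma 1, $M_\alpha^{-1}$ is bounded on the compact set $A$. Take the radius $r$ of $B$ small, and then $T$ small. Then for all $\alpha\in A$ and $t\in T$, the map $z\mapsto z-M_\alpha^{-1}H_\alpha(z,t)$ has a Jacobian of norm at most $1/2$ on $B$ and moves $\bar z$ by at most $r/2$. It is thus a contraction of $B$ into itself, and so

$$H_\alpha(\cdot,t)\text{ is injective on }B\text{ and has a zero in }B. \tag{4}$$

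We may also assume that the strict inequalities $\lambda_i>0$ and $h_i<0$ that hold at $(\bar z,\bar t)$ persist on $B\times T$.

Fix $t\in T$, and write $h_i,h_i'$ for $h_i(x,t),h_i(x',t)$. Call $z\in B$ *basic* if $H_\alpha(z,t)=0$ for some vertex $\alpha$ of $A$. The KKT points in $B$ are exactly the basic points with $\lambda_i\ge0\ge h_i$ for all $i\in D$. The key observation is that, for basic points $z$ and $z'$,

$$(\lambda_i-\lambda_i')(h_i-h_i')\ge0\quad\forall i\in D\qquad\Longrightarrow\qquad z=z'. \tag{5}$$

Indeed, for each $i\in D$ the inequality lets us choose $\alpha_i\in[0,1]$ with $(1-\alpha_i)(h_i-h_i')=\alpha_i(\lambda_i-\lambda_i')$. The remaining components of $H_\alpha$ vanish at all basic points. Hence $H_\alpha(z,t)=H_\alpha(z',t)$, and (4) gives $z=z'$.

*Uniqueness.* For basic points, the $i$th product in (5) equals $-\lambda_ih_i'-\lambda_i'h_i$. This is nonnegative if both points satisfy the $i$th sign conditions. So $B$ contains at most one KKT point.

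*Existence.* Renumber the constraints so that $D=\{1,\dots,d\}$. We prove the following claim by induction on $k=0,\dots,d$.

> If one of the equations $\lambda_i=0$, $h_i=0$ is prescribed for each $i$ with $k<i\le d$, then some basic point satisfies these equations, together with $\lambda_i\ge0\ge h_i$ for all $i\le k$.

The case $k=0$ follows from (4). For $k\ge1$, apply the case $k-1$ twice, adding first $\lambda_k=0$ and then $h_k=0$ to the prescribed equations. This gives a point $z$ with $\lambda_k=0$ and a point $z'$ with $h_k'=0$. If $h_k\le0$, take $z$. If $\lambda_k'\ge0$, take $z'$. Otherwise the products in (5) are nonnegative for $i<k$, positive for $i=k$, and zero for $i>k$. Then $z=z'$, which is impossible because the $k$th product is positive.

The case $k=d$ provides a KKT point in $B$. □

We can now prove [3, Theorem 2].

**Theorem 1** *Let Assumption 1 hold, and let*

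$$X:=\bigcup_{t\in[0,1]}\{x\in\mathbb R^n\mid g(x,x,t)\le0\}$$

*be bounded. Suppose that all matrices in $\partial_z\Psi(z,t)$ are nonsingular whenever $t\in[0,1]$ and $\Psi(z,t)=0$. Then the number of solutions of QVI($t$) is finite and independent of $t$. In particular, if QVI(0) has a unique solution, then so does QVI($t$) for every $t\in[0,1]$.*

*Proof* The set $Z:=\{(z,t)\mid z\in S(t)\}$ is closed, and its $x$-components lie in $X$. Suppose that $\|\lambda^k\|\to\infty$ along a sequence in $Z$. Passing to a subsequence, we have $(x^k,t^k)\to(x,t)$ with $h(x,t)\le0$, and $\lambda^k/\|\lambda^k\|\to\mu\ne0$. Dividing the equations in (2) by $\|\lambda^k\|$ gives, in the limit, $\nabla_yg(x,x,t)\mu=0$ and $\mu_ih_i(x,t)=0$ for all $i$. This contradicts LICQ, so $Z$ is compact.

Fix $\bar t$. The set $S(\bar t)$ is compact and, by Lemma 2, discrete, so it is finite. Surround its points by disjoint balls as in Lemma 2. For $t$ near $\bar t$, each ball contains exactly one point of $S(t)$. There are no other points of $S(t)$, because the pairs $(z,t)\in Z$ with $z$ outside the open balls form a compact set on which $t\ne\bar t$. Hence $|S(t)|$ is locally constant, and therefore constant on $[0,1]$. □

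Let us compare this with the proof in [3]. The last paragraph replaces the maximal path, its extension, the two backward paths and the argument that they do not meet. Lemmas 1 and 2 replace Clarke's implicit function theorem and the nonsmooth calculus behind it. Apart from the KKT theorem and elementary calculus, the only result used is Banach's fixed point theorem. Moreover, Clarke's theorem requires Lipschitz dependence on $t$, whereas our proof needs only the continuity in $t$ that the statement in [3] asks for.

## 3 Smoothness Conditions

The two points made explicit in Assumption 1(a) cannot simply be dropped. If $F$ or $g$ is continuous, and smooth in $x$ only for each fixed $t$, then Theorem 1 fails.

*Example 1* Let $n=1$, and define

$$f(x,t):=x-2t\arctan(x/t)\quad(t>0),\qquad f(x,0):=x.$$

This function is continuous, smooth in $x$ for each $t$, and satisfies $|f(x,t)-x|<\pi$. For $t=0$ it has one zero. For $t>0$ it has three, namely $x=tu$ with $u=2\arctan u$. All of these zeros are simple and lie in $(-\pi,\pi)$. Consider either

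$$F=f,\quad g=(y-4,\,-y-4)^\top\qquad\text{or}\qquad F=-1,\quad g=(y-x+f(x,t),\,-y-4)^\top .$$

In both cases $X$ is bounded, Assumption 1(b) and (c) hold, and the solutions of QVI($t$) are the zeros of $f(\cdot,t)$. The multipliers are $(0,0)$ in the first case and $(1,0)$ in the second. Near each KKT point $\Psi(\cdot,t)$ is smooth, and at the point itself $\det J_z\Psi=J_xf\ne0$. Nevertheless QVI(0) has one solution and QVI(1) has three. The only hypothesis violated is the joint continuity of $J_xF$ in the first case and of $\nabla_xg$ in the second.

There is a second way to read the hypotheses of [3], namely the one under which Clarke's theorem applies literally. Here $g$ need not be differentiable in $x$, but $\Psi$ is locally Lipschitz jointly in $(z,t)$. The partial generalized Jacobian is then

$$\pi_z\partial\Psi(z,t):=\{M\mid (M,\,q)\in\partial\Psi(z,t)\text{ for some column }q\},$$

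where $\partial\Psi$ is the generalized Jacobian in all variables.

For completeness we cover this reading too. The counting proof is unchanged, and for the local step we adapt the argument of Clarke's inverse function theorem [2, Section 7.1]. Unlike Section 2, this uses two basic facts about locally Lipschitz maps [2, Propositions 2.6.2 and 2.6.5]:

- The map $\partial\Psi$ is upper semicontinuous, with nonempty compact convex values.
- For any segment $[p,p']$ in the domain, $\Psi(p')-\Psi(p)\in\operatorname{conv}\partial\Psi([p,p'])\,(p'-p)$.

**Theorem 2** *Let Assumption 1(b) and (c) hold, let $X$ be bounded, and let $\Psi$ extend to a locally Lipschitz map on a neighbourhood of $\mathbb R^{n+m}\times[0,1]$. Suppose that all matrices in $\pi_z\partial\Psi(z,t)$ are nonsingular whenever $t\in[0,1]$ and $\Psi(z,t)=0$. Then the conclusions of Theorem 1 hold.*

*Proof* The maps $F$, $\nabla_yg(x,x,t)$ and $h$ are continuous, because $\Psi$ is continuous, $L$ is affine in $\lambda$, and $\phi(1,\cdot)$ is continuous and strictly decreasing. So the proof of Theorem 1 applies once we have the conclusion of Lemma 2.

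Let $\bar z\in S(\bar t)$, and let $C$ be a compact convex neighbourhood of $\pi_z\partial\Psi(\bar z,\bar t)$ consisting of nonsingular matrices. For small $B$ and $T$, the two facts above give

$$\Psi(z',t)-\Psi(z,t)\in C\,(z'-z)\qquad\forall z,z'\in B,\ t\in T. \tag{6}$$

Thus $\Psi(\cdot,t)$ is injective on $B$. In particular $\Psi(\cdot,\bar t)$ has no zero on the boundary of $B$. After shrinking $T$, each $\|\Psi(\cdot,t)\|$ therefore attains its minimum over $B$ at an interior point $z$.

Suppose that $v:=\Psi(z,t)\ne0$. The compact convex set $\{M^\top v\mid M\in C\}$ misses the origin, so there is a vector $w$ with $v^\top Mw\le-1$ for all $M\in C$. By (6), as $\varepsilon\downarrow0$,

$$\|\Psi(z+\varepsilon w,t)\|^2\le\|v\|^2-2\varepsilon+O(\varepsilon^2),$$

which contradicts minimality. Hence $z\in S(t)$. □

## 4 Conclusion

For data with jointly continuous derivatives, Dreves' theorem follows from the sign observation (5), Banach's fixed point theorem and a count of KKT points. The count also shows that, under the same convexity, LICQ, boundedness and nonsingularity conditions, all problems in the family have the same finite number of solutions. Smoothness for each fixed parameter does not suffice. For jointly Lipschitz systems that satisfy Clarke's form of the nonsingularity condition, the same count applies, with the local step supplied by the generalized mean value theorem.

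## References

1. Bensoussan, A., Lions, J.-L.: Nouvelle formulation de problèmes de contrôle impulsionnel et applications. C. R. Acad. Sci. Paris Sér. A **276**, 1189–1192 (1973)
2. Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)
3. Dreves, A.: Uniqueness for quasi-variational inequalities. Set-Valued Var. Anal. **24**, 285–297 (2016)
4. Facchinei, F., Kanzow, C., Sagratella, S.: Solving quasi-variational inequalities via their KKT conditions. Math. Program. **144**, 369–412 (2014)
5. Fiedler, M., Pták, V.: On matrices with non-positive off-diagonal elements and positive principal minors. Czechoslovak Math. J. **12**, 382–400 (1962)
6. Habetler, G.J., Kostreva, M.M.: On a direct algorithm for nonlinear complementarity problems. SIAM J. Control Optim. **16**, 504–511 (1978)
7. Izmailov, A.F., Kurennoy, A.S.: On regularity conditions for complementarity problems. Comput. Optim. Appl. **57**, 667–684 (2014)
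8. Jardim, M., Sagastizábal, C., Solodov, M.: Solving quasi-variational inequalities using the progressive decoupling of linkages. arXiv:2608.27694 (2026)
9. Milnor, J.: Topology from the Differentiable Viewpoint. University Press of Virginia, Charlottesville (1965)
10. Murty, K.G.: Note on a Bard-type scheme for solving the complementarity problem. Opsearch **11**, 123–130 (1974)
11. Nesterov, Y., Scrimali, L.: Solving strongly monotone variational and quasi-variational inequalities. CORE Discussion Paper 2006/107 (2006)
12. Noor, M.A., Oettli, W.: On general nonlinear complementarity problems and quasi-equilibria. Le Matematiche **49**, 313–331 (1994)
13. Outrata, J.V.: Solution behaviour for parameter-dependent quasi-variational inequalities. RAIRO Oper. Res. **30**, 399–415 (1996)
14. Robinson, S.M.: Strongly regular generalized equations. Math. Oper. Res. **5**, 43–62 (1980)
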